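# Splitting Collective Attacks and Supports: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the splitting theorem of Berthold, Blümel, Buraglio and Rapberger for bipolar set-based argumentation frameworks (BSAFs). The proof compares attacked and defended arguments across the cut once, and reads off both directions for all three semantics from this comparison. The printed statement needs two corrections. First, an auxiliary self-attacker must be omitted when it is unused, as the original proof assumes. Second, supports with empty tail in the second sub-framework give counterexamples under admissible and complete semantics. With the first correction, we prove the theorem for every splitting under stable semantics. Under admissible and complete semantics we prove it for every splitting that meets a closure condition on which the original proof relies. The condition holds whenever there are no such supports, and it can always be enforced by adding redundant supports to the first sub-framework.

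## 1 Introduction

In abstract argumentation (Dung 1995), a debate is evaluated by computing its extensions, that is, sets of arguments that can be accepted together. Bipolar set-based argumentation frameworks (BSAFs) extend this model by letting sets of arguments attack or support an argument. They are expressive enough to represent non-flat assumption-based argumentation (Berthold, Rapberger, and Ulbricht 2024).

Splitting (Baumann 2011) divides the computation of extensions into two stages. One cuts a framework $F$ into parts $F_1$ and $F_2$, chooses an extension of $F_1$, and evaluates a version of $F_2$ that records this choice. Berthold, Blümel, Buraglio and Rapberger (2026), cited below as BBBR, devised such a procedure for BSAFs in which both attacks and supports cross the cut. Their main result, Theorem 50 in the numbering of the arXiv version, asserts its correctness for admissible, complete and stable semantics.

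Their proof, the only one we know of, starts with lemmas on conflict-freeness and closure. It continues with six arguments, one for each semantics and direction, which use nested case distinctions over the origin of attacks and counter-attacks. We avoid this repetition. For a closed and conflict-free set, each of the three semantics depends only on which arguments the set contains, attacks and defends. It is therefore enough to compare these once.

The paper contributes the following.

- We show that the construction of BBBR preserves attack and defence on the second part of every splitting. On the first part, defence can change when supports have empty tails. An example with five arguments shows that the printed theorem is false in this situation. *(Section 3)*
- We prove the theorem for all splittings under stable semantics, and for all *faithful* splittings under admissible and complete semantics. Faithfulness is a weak form of an identity used in the original proof. As in that proof, an unused auxiliary self-attacker is omitted. *(Section 4)*
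- We extend the theorem to arbitrary splittings by adding redundant supports to $F_1$. For faithful splittings we also recover the one-directional result of BBBR on preferred and grounded semantics. *(Section 4)*

The appendix contains all proofs. They use nothing beyond the definitions.

## 2 Background

We fix notation for BSAFs and describe the splitting procedure of BBBR.

### 2.1 Bipolar SETAFs

**Definition 1.** A *BSAF* $F=(A,R,S)$ consists of a finite set $A$ of arguments, a set $R\subseteq 2^A\times A$ of *attacks*, and a set $S\subseteq 2^A\times A$ of *supports*. Attacks and supports are *links*. A link $(T,h)$ has a *tail* $T$, possibly empty, and a *head* $h$. We abbreviate $(\{t\},h)$ to $(t,h)$.

A set $E\subseteq A$ *violates* a support $(T,h)$ if $T\subseteq E$ and $h\notin E$. It is *closed* if it violates no support, and $\mathit{cl}_F(E)$ is its least closed superset. For a set $Q$ of attacks, put
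$$E^+_Q=\{h\mid (T,h)\in Q\text{ for some }T\subseteq E\},$$
and write $E^+_F$ for $E^+_R$. The set $E$ *attacks* the members of $E^+_F$, and also every set containing one of them. It is *conflict-free* if it does not attack itself. It *defends* $a$ if it attacks every closed set that attacks $a$.

Let $\Gamma_F(E)$ be the set of arguments that $E$ defends. A closed set attacks $a$ exactly when it includes $\mathit{cl}_F(T)$ for some $(T,a)\in R$. Hence
$$a\in\Gamma_F(E)\iff \mathit{cl}_F(T)\cap E^+_F\neq\emptyset\ \text{ for all }(T,a)\in R.\tag{1}$$
In particular, $\Gamma_F(E)$ depends only on $E^+_F$ and is monotone in $E$.

**Definition 2.** A set $E$ is *admissible* ($\mathit{adm}$) if it is closed and conflict-free and $E\subseteq\Gamma_F(E)$. An admissible set is *complete* ($\mathit{com}$) if $E=\Gamma_F(E)$, and *stable* ($\mathit{stb}$) if $E\cup E^+_F=A$. The maximal admissible sets are *preferred* ($\mathit{pref}$), and the minimal complete sets are *grounded* ($\mathit{grd}$). We write $\sigma(F)$ for the extensions of $F$ under semantics $\sigma$.

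### 2.2 Splitting BSAFs

**Definition 3 (Splitting).** Let $F=(A,R,S)$, and partition $A$ into $A_1$ and $A_2$ so that

- attacks with head in $A_1$ have their tail in $A_1$, and
- supports with head in $A_2$ have their tail in $A_2$.

Let $F_i=(A_i,R_i,S_i)$ consist of $A_i$ and the links inside it. Let $R_3$ and $S_3$ be the remaining attacks and supports. Then $(F_1,F_2,R_3,S_3)$ is a *splitting* of $F$.

The next definition spells out Definition 48 of BBBR. It uses three fresh *dummy* arguments $*_0,*_1,*_2$.

**Definition 4 (Modified sub-framework).** Given a splitting and a set $E_1\subseteq A_1$, the BSAF $F_2^\circledast$ consists of the arguments $A_2$, the supports $S_2$, and everything added in steps 2 and 3 below.

1. *Closing the attacks.* Put
$$\hat R=\{(\mathit{cl}_F(T),h)\mid (T,h)\in R_2\cup R_3\},\qquad \hat R_3=\{(C,h)\in\hat R\mid C\cap A_1\ne\emptyset\},$$
and let $O=(E_1)^+_{R_1\cup\hat R_3}$.

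2. *R-reduct and modification.* An attack $(C,h)\in\hat R$ is *dropped* if $C$ meets both $A_1$ and $O$. For every other $(C,h)\in\hat R$, add the attack $(C^\star,h)$, where
$$C^\star=\begin{cases}C\cap A_2&\text{if }C\cap A_1\subseteq E_1,\\ (C\cap A_2)\cup\{*_0\}&\text{otherwise.}\end{cases}$$
If $*_0$ occurs in an added tail, also add the argument $*_0$ and the attack $(*_0,*_0)$.

3. *S-reduct.* Put
$$\mathcal T=\{T\mid (T,h)\in S_3,\ T\cap A_1\subseteq E_1,\ h\notin E_1\},$$
$$\mathcal D=\{T\in\mathcal T\mid T\subseteq A_2,\ \mathit{cl}_F(T)\cap O\neq\emptyset\}.$$
For each $T\in\mathcal D$, add the argument $*_1$, the support $(T,*_1)$ and the attack $(\emptyset,*_1)$. For each $T\in\mathcal T\setminus\mathcal D$, add the argument $*_2$, the support $(T\cap A_2,*_2)$ and the attack $((T\cap A_2)\cup\{*_2\},*_2)$.

The attacks with head in $A_1$ are those of $R_1$, and closing an attack can only enlarge its tail. So for every $E\subseteq A$ with $E\cap A_1=E_1$,
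$$E^+_F\cap A_1=(E_1)^+_{F_1}\subseteq O\subseteq (E_1)^+_F\subseteq E^+_F.\tag{2}$$

Two points in the original definition call for comment.

*The argument $*_0$.* Definition 25 of BBBR adds $*_0$ even if no other attack uses it. Read literally, this leaves $F_2^\circledast$ without stable extensions, because $*_0$ is attacked by itself and by nothing else. Their proof for stable semantics omits $*_0$ when it is unused, and so does Definition 4. Our proofs for the other semantics work under either convention.

*The set $O$.* Two tests are written by BBBR with $(E_1)^+_R$ in place of $O$: the one defining $\mathcal D$, and the one that drops an attack with $C\cap A_1\not\subseteq E_1$. There, $R$ can be read as the original attack relation or as that of an intermediate framework. Each reading gives a set that satisfies (2) in place of $O$. We use only (2) about these two tests, so our proofs cover each reading.

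Theorem 50 of BBBR asserts the following for every splitting and every $\sigma\in\{\mathit{stb},\mathit{adm},\mathit{com}\}$, where $F_2^\circledast$ is built from $E_1$.

- **(S1)** If $E_1\in\sigma(F_1)$ and $E_2\in\sigma(F_2^\circledast)$, then $E_1\cup(E_2\setminus\{*_2\})\in\sigma(F)$.
- **(S2)** If $E\in\sigma(F)$, then $E_1=E\cap A_1\in\sigma(F_1)$, and $E\cap A_2$ or $(E\cap A_2)\cup\{*_2\}$ belongs to $\sigma(F_2^\circledast)$.

## 3 Splitting Attack and Defence

Call a set *coherent* if it is closed and conflict-free. In this section we fix a splitting and compare the coherent sets of $F$, $F_1$ and $F_2^\circledast$. No semantics is involved yet.

We begin with the dummy arguments. Statements about a dummy apply only if it is present in $F_2^\circledast$.

**Proposition 5.** Let $Y$ be coherent in $F_2^\circledast$, and let $X=Y\setminus\{*_2\}$. Then $X\subseteq A_2$. Both $X$ and $X\cup\{*_2\}$ are coherent, and they attack and defend the same arguments. They attack neither $*_0$ nor $*_2$, and they defend neither $*_0$ nor $*_1$.

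It therefore suffices to study subsets of $A_2$. The next statement is the core of the proof.

**Proposition 6.** Let $E_1$ be coherent in $F_1$, let $X\subseteq A_2$, and let $E=E_1\cup X$. Then $E$ is coherent in $F$ if and only if $X$ is coherent in $F_2^\circledast$. In that case,
$$E^+_F\cap A_2=X^+_{F_2^\circledast}\cap A_2\qquad\text{and}\qquad\Gamma_F(E)\cap A_2=\Gamma_{F_2^\circledast}(X)\cap A_2 .$$

One would expect the same agreement between $F$ and $F_1$ on $A_1$. For attack it holds by (2), but for defence it can fail.

**Example 7.** Let $A_1=\{a,b,c,d\}$ and $A_2=\{x\}$, with
$$R=\{(d,d),(d,a),(a,c),(\emptyset,b)\},\qquad S=\{(\emptyset,x),(\{a,x\},b)\}.$$
This is a splitting with $R_3=\emptyset$ and $S_3=\{(\{a,x\},b)\}$.

In $F$, the closure of $\{a\}$ contains $b$, which every set attacks. So every set defends $c$. The set $\{c,x\}$ is coherent and attacks only $b$. It defends $c$ and $x$, but not $a$, $b$ or $d$, and hence it is complete. In $F_1$, the set $\{a\}$ is closed and $\{c\}$ does not attack it, so $\{c\}$ is not admissible. Thus (S2) fails for $\mathit{adm}$ and $\mathit{com}$, no matter how $F_2$ is modified.

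Moreover, $E_1=\emptyset$ is complete in $F_1$, and $\{x\}$ is complete in the resulting $F_2^\circledast=F_2$. But $\{x\}$ is not complete in $F$, since it defends $c$. Thus (S1) fails for $\mathit{com}$.

The proof in BBBR uses the identity $\mathit{cl}_F(T)=\mathit{cl}_{F_1}(T)$ for the tails of attacks in $R_1$, and this is what fails in the example. We need only a weaker form of it.

**Definition 8 (Faithful splitting).** A splitting is *faithful* if $\mathit{cl}_F(T)\cap A_1=\mathit{cl}_{F_1}(T)$ for all $(T,h)\in R_1$.

If no support in $S_2$ has an empty tail, then every support with tail in $A_1$ belongs to $S_1$, so the splitting is faithful. Every splitting with $S_3=\emptyset$ is faithful as well.

**Proposition 9.** Let $E$ be coherent in $F$. Then $E_1=E\cap A_1$ is coherent in $F_1$, and $\Gamma_{F_1}(E_1)\subseteq\Gamma_F(E)\cap A_1$. Equality holds if the splitting is faithful.

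## 4 Splitting Extensions

A coherent set that attacks all arguments outside it is admissible, because each of its attackers has a member outside it. Consequently, a set $E$ is a $\sigma$-extension of a BSAF if and only if it is coherent and *passes* the following test at every argument $a$:
$$\begin{aligned}
\mathit{adm}:&\quad a\in E\ \Longrightarrow\ a\in\Gamma(E),\\
\mathit{com}:&\quad a\in E\iff a\in\Gamma(E),\\
\mathit{stb}:&\quad a\in E\iff a\notin E^+ .
\end{aligned}\tag{3}$$
Section 3 determines the outcome of these tests on $A_1$, on $A_2$ and on the dummies. This gives the splitting theorem.

**Theorem 10.** Let $(F_1,F_2,R_3,S_3)$ be a splitting of a BSAF $F$, and let $F_2^\circledast$ be as in Definition 4.

1. If the splitting is faithful, then (S1) and (S2) hold for $\mathit{stb}$, $\mathit{adm}$ and $\mathit{com}$.
2. Without this assumption, (S1) and (S2) still hold for $\mathit{stb}$, and (S1) still holds for $\mathit{adm}$.

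The three implications missing from item 2 are exactly those refuted by Example 7. To obtain them for an arbitrary splitting, it is enough to make some consequences of $S$ explicit in $F_1$. Let $\bar F_1$ arise from $F_1$ by adding the supports
$$(T,b)\quad\text{for all }(T,h)\in R_1\text{ and }b\in(\mathit{cl}_F(T)\cap A_1)\setminus\mathit{cl}_{F_1}(T).$$
This step does not depend on $E_1$, and it adds nothing if the splitting is faithful.

**Corollary 11.** For every splitting and every $\sigma\in\{\mathit{stb},\mathit{adm},\mathit{com}\}$, statements (S1) and (S2) hold with $\sigma(\bar F_1)$ in place of $\sigma(F_1)$. They both hold in their original form if and only if $\sigma(F_1)$ and $\sigma(\bar F_1)$ have the same members among the sets $E_1$ with $\sigma(F_2^\circledast)\neq\emptyset$.

**Example 12.** In Example 7, the only added support is $(a,b)$. The only complete extension of $\bar F_1$ is $\{c\}$. Combining it with $\{x\}$ recovers the complete extension $\{c,x\}$ of $F$.

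Finally, we obtain Theorem 52 of BBBR for faithful splittings.

**Corollary 13.** For every faithful splitting, (S1) holds for $\mathit{pref}$ and $\mathit{grd}$.

## 5 Related Work

Splitting originates in logic programming (Lifschitz and Turner 1994). Baumann (2011) brought it to abstract argumentation and introduced the pattern of a reduct followed by a modification. It was later extended to collective attacks (Buraglio et al. 2024) and to flat assumption-based argumentation (Buraglio, Dvořák, and Woltran 2026).

**Splitting with supports.** The construction in Definition 4 and the statements (S1) and (S2) are due to BBBR, including the ideas of closing attacks and of encoding shared supports by dummy arguments. Observations like those in Proposition 5 occur inside their case distinctions. What we add is the semantics-independent Proposition 6, the uniform derivation of the theorem from it, and the treatment of empty tails.

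**Operators and local conditions.** The map $\Gamma$ is the BSAF version of the characteristic function of Dung (1995). Vennekens, Gilis and Denecker (2006) derive splitting results by decomposing a semantic operator. Baroni et al. (2014) study when argumentation semantics can be checked locally on the parts of a framework. Our proof follows the same general strategy, but uses no result from these works.

## 6 Conclusion

The splitting theorem for BSAFs reduces to a comparison of coherence, attack and defence on the two sides of the cut. On the second side, the construction of BBBR is exact for every splitting. On the first side, defence is preserved if the splitting is faithful, which redundant supports can always ensure. The printed statement is false for some other splittings, and Corollary 11 says for which.

A natural next step is to look for an analogue of Proposition 6 for non-flat assumption-based argumentation, stated directly in terms of rules. Assumptions derivable from the empty set correspond to supports with empty tail, so the issue in Example 7 will need attention there as well.

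## A Omitted Proofs of Section 3

Throughout the appendix, $G$ stands for $F_2^\circledast$.

**Proof of Proposition 5.** Since $Y$ is conflict-free, it contains neither $*_0$ nor $*_1$. Thus $X\subseteq A_2$, and $Y$ does not attack $*_0$.

Next, $Y$ includes no set $T\cap A_2$ with $T\in\mathcal T$. Otherwise, being closed, it would contain $*_1$, or it would contain and attack $*_2$. So no link with head $*_2$ has its tail in $X\cup\{*_2\}$, and $*_2$ occurs in no other link. Hence $X$ and $X\cup\{*_2\}$ are both coherent and attack the same arguments, which do not include $*_2$. By (1), they defend the same arguments.

Finally, $Y$ is a closed attacker of $*_1$, and $Y\cup\{*_0\}$ is a closed attacker of $*_0$. Neither set is attacked by $Y$. ∎

**Proof of Proposition 6.**

*Closure.* The set $E$ violates no support in $S_1$, and it violates one in $S_2$ iff $X$ does. It violates one in $S_3$ iff $T\cap A_2\subseteq X$ for some $T\in\mathcal T$, that is, iff $X$ violates a support added in step 3. So $E$ is closed in $F$ iff $X$ is closed in $G$. From now on, let both be closed.

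*Attack.* For $(T,a)\in R_2\cup R_3$ and $C=\mathit{cl}_F(T)$ we have
$$T\subseteq E\iff C\subseteq E\iff C^\star\subseteq X .$$
Suppose that $E\cap O=\emptyset$. Then no attack with $C\subseteq E$ is dropped, and so
$$E^+_F\cap A_2=X^+_G\cap A_2.\tag{4}$$
By (2), $E$ attacks no member of $E_1$. Hence $E$ is conflict-free iff $X$ is.

Suppose instead that $a\in E\cap O$. Then neither set is conflict-free. For $E$, this follows from (2). For $X$, note that $E_1\cap O=\emptyset$, because $E_1$ is conflict-free. So $a\in X$, and there is $(C,a)\in\hat R_3$ with $C\subseteq E_1$. This attack is not dropped, and it becomes $(\emptyset,a)$ in $G$.

Thus $E$ is coherent iff $X$ is, and then (4) holds. From now on, let both be coherent.

*Defence.* Let $(C,a)\in\hat R$. If it is dropped, then $C$ meets $E^+_F$ by (2). By (1), it therefore suffices to prove that, if it is not dropped,
$$C\cap E^+_F\neq\emptyset\iff K\cap X^+_G\neq\emptyset,\qquad\text{where }K=\mathit{cl}_G(C^\star).$$
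The set $C\cap A_2$ violates no support in $S_2$, and all other supports of $G$ have dummy heads. Hence $K\cap A_2=C\cap A_2$. By (4), the two intersections therefore agree within $A_2$. It remains to look outside $A_2$.

The left intersection has no member in $A_1$, since by (2) the attack would then have been dropped. By Proposition 5, the only dummy that can lie in the right intersection is $*_1$. But if $*_1\in K$, then $T\subseteq C$ for some $T\in\mathcal D$. In that case $C\supseteq\mathit{cl}_F(T)$ meets $E^+_F$ by (2), so the left intersection is non-empty too. ∎

**Proof of Proposition 9.** Every link of $F_1$ is a link of $F$, so $E_1$ is coherent in $F_1$.

Supports with head in $A_2$ have their tail in $A_2$, so $A_1\cup E$ is closed in $F$. For $(T,a)\in R_1$, this gives $\mathit{cl}_F(T)\subseteq A_1\cup E$. As $E$ is conflict-free, (2) yields
$$\mathit{cl}_F(T)\cap E^+_F=\mathit{cl}_F(T)\cap(E_1)^+_{F_1}\supseteq\mathit{cl}_{F_1}(T)\cap(E_1)^+_{F_1},$$
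with equality if the splitting is faithful. Now apply (1). ∎

## B Omitted Proofs of Section 4

**Proof of Theorem 10.** Let the splitting be faithful. For (S1), put $X=E_2\setminus\{*_2\}$ and $E=E_1\cup X$. For (S2), put $X=E\cap A_2$. In both cases, Propositions 5, 6 and 9 show that $E_1$, $X$ and $E$ are coherent in $F_1$, $G$ and $F$, respectively.

Let $Y$ be $X$ or, if $*_2$ is present, $X\cup\{*_2\}$. Then $Y$ is coherent, and the same propositions together with (2) give the following for each test in (3):

- at $a\in A_1$, the set $E$ passes in $F$ iff $E_1$ passes in $F_1$;
- at $a\in A_2$, the set $E$ passes in $F$ iff $Y$ passes in $G$.

Taking $Y=E_2$ proves (S1).

For (S2), we obtain $E_1\in\sigma(F_1)$, and it remains to choose $Y$ so that it passes at the dummies. We use Proposition 5. Under $\mathit{adm}$, take $Y=X$. Under $\mathit{com}$, put $*_2$ into $Y$ iff $X$ defends it; the dummies $*_0$ and $*_1$ are neither contained nor defended. Under $\mathit{stb}$, put $*_2$ into $Y$ whenever it is present. Then $*_2$ is unattacked and $*_1$ is attacked. The dummy $*_0$ is absent: as $E_1$ is stable, a tail $C$ with $C\cap A_1\not\subseteq E_1$ meets $(E_1)^+_{F_1}$, so its attack is dropped by (2).

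Faithfulness entered only through the inclusion $\Gamma_F(E)\cap A_1\subseteq\Gamma_{F_1}(E_1)$. This inclusion is needed neither for $\mathit{stb}$ nor for (S1) under $\mathit{adm}$, which proves item 2. ∎

**Proof of Corollary 11.** Add the new supports to $F$ as well. No closed set of $F$ violates them, so $\mathit{cl}_F$ is unchanged. Hence $\sigma(F)$ and $F_2^\circledast$ are unchanged. The splitting $(\bar F_1,F_2,R_3,S_3)$ is faithful by construction, and Theorem 10 gives the first claim.

The "if" part of the second claim follows at once. Conversely, suppose that both versions of (S1) and (S2) hold, and let $E_2\in\sigma(F_2^\circledast)$. Then $E_1\in\sigma(F_1)$ and $E_1\in\sigma(\bar F_1)$ are each equivalent to $E_1\cup(E_2\setminus\{*_2\})\in\sigma(F)$. ∎

**Proof of Corollary 13.** Let $E=E_1\cup(E_2\setminus\{*_2\})$.

*Preferred semantics.* By Theorem 10, $E$ is admissible. Let $E'\supseteq E$ be admissible, and put $X'=E'\cap A_2$. By (S2) and the maximality of $E_1$, we have $E'\cap A_1=E_1$. So $G$ has an admissible set $Y'$ with $Y'\setminus\{*_2\}=X'$. The set $Y'\cup E_2$ equals $X'$ or $X'\cup\{*_2\}$, and hence is coherent by Proposition 5. It defends itself because $Y'$ and $E_2$ do. The maximality of $E_2$ gives $Y'\subseteq E_2$, so $E'=E$.

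*Grounded semantics.* By Theorem 10, $E$ is complete. Let $E'\subseteq E$ be complete, and put $X'=E'\cap A_2$. By (S2) and the minimality of $E_1$, we have $E'\cap A_1=E_1$. So $G$ has a complete set $Y'$ with $Y'\setminus\{*_2\}=X'\subseteq E_2$. By Proposition 5,
$$Y'=\Gamma_G(Y')=\Gamma_G(X')\subseteq\Gamma_G(E_2)=E_2 .$$
The minimality of $E_2$ gives $Y'=E_2$, so $E'=E$. ∎
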